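# The Exact Benefit of Similarity in Optimistic Gradient Tracking for Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed strongly convex-strongly concave minimax problems with similar local objectives. The distributed optimistic gradient tracking method (DOGT) was derived from a surrogate designed for such problems, but its known rate does not depend on similarity. We determine this dependence up to absolute constants. Let $\kappa$ be the condition number, $1/\chi$ the spectral gap, and $\sigma\le\kappa$ the ratio of Hessian dissimilarity to strong convexity. With symmetric positive semidefinite weights, DOGT converges with a network-independent stepsize. When optimally tuned, it needs $\Theta(\kappa+\chi(\sigma+\kappa^{2/3}))$ iterations per digit of accuracy, so its gain from similarity stops at $\sigma=\kappa^{2/3}$. We then propose a method that needs $\mathcal O(\kappa+\sqrt\chi(\sigma+\sqrt\kappa))$ iterations per digit, each using one gradient and one gossip step. A matching lower bound holds for every linear time-invariant method with this cost per iteration, even with unlimited memory.

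## I. Introduction

Minimax problems arise in robust learning, games and adversarial training, where the data are often spread over many devices. We consider $n$ nodes of a network that cooperate to solve

$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$

where each $f_i$ is $L$-smooth and $\mu$-strongly convex-strongly concave (SC-SC). Three numbers govern the cost: the condition number $\kappa=L/\mu$, the inverse spectral gap $\chi$, and the ratio $\sigma=\delta/\mu$, where $\delta$ measures how much the local Hessians differ. We quote complexities per factor $\log(1/\epsilon)$, where $\epsilon$ is the target accuracy.

Most decentralized methods for (1) have been analyzed without similarity. For instance, Mukherjee and Chakraborty [2] proved linear convergence of extragradient with gradient tracking, and Malitsky and Tam [3] gave an optimistic version of PG-EXTRA. Kovalev et al. [4] obtained $\mathcal O(\chi+\sqrt\chi\,\kappa)$ iterations with a constant number of gossip steps each. With multiple gossip steps, they obtained $\mathcal O(\kappa)$ gradients and $\mathcal O(\sqrt\chi\,\kappa)$ communications, matching the lower bounds of [5].

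A second line of work exploits similarity by solving local subproblems, as SONATA [6] does for minimization. Beznosikov et al. [7] proved that (1) requires $\Omega(\sqrt\chi(1+\sigma))$ communications. Their decentralized method attains this bound up to extra logarithmic factors, including a second $\log(1/\epsilon)$. It uses nested loops and one active node at a time. The later methods of [8], [9] use a server.

Huang et al. [1] connected these two lines. They replaced the implicit gradient in the SONATA surrogate by an optimistic prediction and obtained the single-loop method DOGT. They state $\mathcal O(\chi^2\kappa)$ iterations for DOGT and $\mathcal O(\sqrt\chi\,\kappa)$ communications for its accelerated variant ADOGT. Neither bound involves $\sigma$. This raises a question: *how much of the benefit of similarity survives when the subproblem is removed?*

We answer it for DOGT and for the class of *stationary* methods, which combine past gradients linearly with time-invariant coefficients.

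- The complexity of optimally tuned DOGT is $\Theta(\kappa+\chi(\sigma+\kappa^{2/3}))$ (Theorems 1 and 2).
- The best complexity of a stationary method with one gradient and $T$ gossip steps per iteration is $\Theta(\kappa+\sqrt\chi(\sigma+\sqrt\kappa)/T)$. A new method attains it (Theorems 3 and 4, Corollary 1).

For $\sigma\ge\max\{\sqrt\kappa,\kappa/\sqrt\chi\}$, the new method meets the gradient lower bound of [5] and the communication lower bound of [7] simultaneously, with no extra logarithmic factor and no subproblem.

Several of our tools have precedents. Primal-dual forms of gradient tracking appear in [10], and our telescoping of the optimistic correction follows [11]. Applying monotonicity at points that the method never queries is an idea from last-iterate analyses such as [12]. Complex analysis has been used to bound the rates of time-invariant methods in [13]–[15], and Tian et al. [16] found exact rates of gradient tracking for minimization without similarity.

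**Paper organization.** Section II gives the assumptions and algorithms. Section III proves the main results, Section IV applies them to an example, and Section V concludes. The appendix contains the supporting lemmas.

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|X\|_M^2=\langle X,MX\rangle$, and $M^\dagger$ for the pseudoinverse. Let $\mathbf J=\mathbf 1\mathbf 1^\top/n$, $\Pi=\mathbf I-\mathbf J$ and $\Delta a_k=a_k-a_{k-1}$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

## II. Problem Formulation and Algorithm Design

### A. Distributed Minimax Optimization under Similarity

Let $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $\bar F=\frac1n\sum_iF_i$, and let $z^*$ solve (1). The local copies $z_i$ are the rows of $\mathbf z$, and the vectors $F_i(z_i)$ are the rows of $\mathbf F(\mathbf z)$. We write $\mathbf F_k=\mathbf F(\mathbf z_k)$ and $\mathbf F^*=\mathbf F(\mathbf 1z^*)$, so that $\mathbf J\mathbf F^*=0$.

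**Assumption 1 (Convexity, concavity and smoothness).** Each $f_i$ is $\mu$-SC-SC and each $F_i$ is $L$-Lipschitz.

**Assumption 2 (Similarity).** For some $\delta\in[0,L]$ and all $z,z'$,

$$\frac1n\sum_{i=1}^n\|(F_i-\bar F)(z)-(F_i-\bar F)(z')\|^2\le\delta^2\|z-z'\|^2.$$

**Assumption 3 (Graph connectivity).** The weight matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $0\preceq W-\mathbf J\preceq(1-1/\chi)\mathbf I$.

Assumption 2 always holds with $\delta=L$, and it does not bound the distance between local solutions. The paper [1] allows any doubly stochastic $W$ with $\rho_W=\|W-\mathbf J\|_2^2<1$. On an undirected graph, $(2\mathbf I+W+W^\top)/4$ then satisfies Assumption 3 with $\chi=2/(1-\sqrt{\rho_W})$. We put $N=\mathbf I-W$ and $K=N/2$.

Fix $\mu,L,\delta,\chi$. A method *achieves the time constant* $\tau\in(0,\infty)$ if

$$\limsup_{k\to\infty}\|\mathbf z_k-\mathbf 1z^*\|^{1/k}\le e^{-1/\tau}$$

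for all objectives and networks satisfying Assumptions 1–3. Our lower bounds need only this asymptotic property, while our upper bounds hold at every iteration.

### B. Algorithm Design

DOGT [1] starts from $\mathbf z_{-1}=\mathbf z_0$ and $\mathbf r_0=\mathbf F_0$, and iterates

$$\begin{aligned}\mathbf z_{k+1}&=W\big(\mathbf z_k-\gamma(\mathbf r_k+\mathbf F_k-\mathbf F_{k-1})\big),\\ \mathbf r_{k+1}&=W(\mathbf r_k+\mathbf F_{k+1}-\mathbf F_k).\end{aligned}\tag{2}$$

The proof of Theorem 2 shows that bilinear coupling can make the tracking error rotate slowly, with almost no damping. To damp it, we let each node also compare its gradient with a moving average of its own past gradients. We call the result the distributed optimistic method with long memory (DOLM).

**Algorithm 1 (DOLM).** Choose $\mathbf u_{-1}$ and set $\mathbf v_{-1}=\mathbf m_{-1}=\mathbf F_{-1}=0$. For $k=-1,0,1,\dots$, compute

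$$\begin{aligned}\mathbf z_{k+1}&=(\mathbf I-K)\mathbf u_k-\gamma(\mathbf F_k-\mathbf v_k)-\beta(\mathbf F_k-\mathbf m_k),\\ \mathbf u_{k+1}&=(\mathbf I-K)\mathbf u_k-\gamma(\mathbf F_{k+1}-\mathbf v_k),\\ \mathbf v_{k+1}&=\mathbf v_k-\gamma^{-1}K\mathbf u_{k+1},\\ \mathbf m_{k+1}&=\mathbf m_k+\omega(\mathbf F_{k+1}-\mathbf m_k).\end{aligned}\tag{3}$$

Each iteration evaluates $\mathbf F$ once and communicates only $\mathbf u_{k+1}$. For $\beta=0$, this is an optimistic form of EXTRA [17], close to the method of [3]. Extrapolation steps longer than the update step were used in [18] for stochastic problems. Here the moving average $\mathbf m_k$ makes the long step vanish at the solution, although $\mathbf F^*\ne0$. We use the parameters

$$b=\max\Big\{1,\ \frac{\sqrt\chi\,\delta}{L},\ \sqrt{\frac\chi\kappa}\Big\},\qquad\beta=\frac1{96L},\qquad\gamma=\frac\beta b,\qquad\omega=\frac b{8\chi}.\tag{4}$$

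Finally, we call a method *stationary with $T$ gossip steps* if, when started at $\mathbf z_0=0$, it satisfies

$$\mathbf z_k=-\sum_{j=1}^kh_j(W)\,\mathbf F_{k-j},\qquad\deg h_j\le jT.\tag{5}$$

The real polynomials $h_j$ may depend arbitrarily on $\mu,L,\delta,\chi,T$, but on nothing else. The *transfer function* of the method is the formal series $H_w(t)=\sum_{j\ge1}h_j(w)t^j$.

DOLM with $\mathbf u_{-1}=0$ is stationary with $T=1$. DOGT started with $\mathbf r_{-1}=\mathbf F_{-1}=0$ is stationary with $T=2$, and taking generating functions in (2) gives

$$H_w(t)=\frac{\gamma wt(1-t)(1+w-wt)}{(1-wt)^2}.\tag{6}$$

Lemma 7 also covers the original initialization of DOGT.

## III. Convergence Analysis

Throughout, we denote

$$e_k=\mathbf z_k-\mathbf 1z^*,\qquad g_k=\gamma(\mathbf F_k-\mathbf F^*),\qquad\eta=\gamma\mu.$$

### A. Linear Convergence of DOGT

For DOGT, let

$$q_k=N^\dagger(g_k-\gamma\mathbf r_k),\qquad\lambda_k=q_k+\Pi(e_k-\Delta g_k),\qquad D_k=\|\Delta e_k\|^2+\|e_k+e_{k-1}\|_N^2.$$

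We use the Lyapunov function $\Psi_k=V_k+\theta\|q_k\|^2$, where

$$V_k=\|e_k\|_{\mathbf I+N}^2+\|\lambda_k\|_W^2-2\langle\Delta g_k,e_k\rangle+\tfrac12D_k,\qquad\frac1\theta=1+16\gamma^2L^2\chi^2+\frac{4\gamma\delta^2\chi}\mu.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $0<\gamma\le1/(4L)$. Then DOGT satisfies, for all $k\ge0$,*

$$\tfrac34\|e_k\|^2\le\Psi_k\le\Big(1+\tfrac17\min\{\gamma\mu,\theta/\chi\}\Big)^{-k}\Psi_0.$$

*With $1/\gamma=4L+\chi\delta+\chi(\mu L^2)^{1/3}$, it achieves a time constant $\tau\lesssim\kappa+\chi(\sigma+\kappa^{2/3})$.*

*Proof.* Adding $\theta$ times the inequality of Lemma 3 to the first inequality of Lemma 2 gives

$$\Psi_{k+1}+\eta\|e_{k+1}\|^2+\tfrac18D_{k+1}+\frac\theta\chi\|q_{k+1}\|^2\le\Psi_k.$$

Lemma 2 also gives $\frac34\|e_k\|^2\le\Psi_k\le7\|e_k\|^2+D_k+3\|q_k\|^2$. Since $\eta\le1/4$, the contraction follows. The time constant is therefore at most a constant multiple of

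$$\frac1{\gamma\mu}+\chi+\gamma^2L^2\chi^3+\frac{\gamma\delta^2\chi^2}\mu.$$

For the stated stepsize, the first term equals $4\kappa+\chi\sigma+\chi\kappa^{2/3}$. The last two are at most $\chi\kappa^{2/3}$ and $\chi\sigma$. ∎

The next theorem shows that no stepsize does better.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $\delta\in[0,L]$, $\chi\ge1$ and $\gamma>0$, every time constant achieved by DOGT satisfies $\tau\gtrsim\kappa+\chi(\sigma+\kappa^{2/3})$.*

*Proof.* Lemma 7(c) gives $\tau\gtrsim\kappa$, which settles the case $\chi<2$. Otherwise, let $\ell=1/\chi$, $w=1-\ell\ge1/2$ and $s=1-t$. By (6), the functions $Y_w=\gamma/H_w$ and $Y_1=\gamma/H_1$ are

$$Y_w(s)=\frac{\ell^2}{ws}\cdot\frac{(1+ws/\ell)^2}{(1+ws)(1-s)},\qquad Y_1(s)=\frac s{1-s^2}.$$

By Lemma 7(a), we have $e^{1/\tau}\le|1-s|$ whenever

$$Y_w(s)+\gamma a=0\qquad\text{or}\qquad Y_1(s)+\eta+\frac{\gamma^2\nu^2}{Y_w(s)+\eta}=0\tag{7}$$

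for some $a$ with $\operatorname{Re}a\ge\mu$ and $|a|\le L/2$, or some $\nu\in[0,\delta/2]$. The fraction is omitted when $\nu=0$. In that case the second equation has a root in $(-\eta,0)$, so

$$1/\tau\le\eta.\tag{8}$$

The second factor of $Y_w(s)$ is $1+\mathcal O(|s|/\ell)$ for $|s|\le\ell/2$. Hence there is an absolute $C_0\ge4$ such that

$$|Y_w(s)+\xi|\le C_0\ell\qquad\text{if }s=-\frac{\ell^2}{w\xi}\text{ and }|\xi|\ge4\ell.\tag{9}$$

*The term $\chi\kappa^{2/3}$.* By (8), we may assume $\eta\ge\ell\kappa^{-2/3}$. Take $\xi=\eta+C_0\ell+\mathrm i\eta\kappa/4$ in (9), and put $a=-Y_w(s)/\gamma$. Then $\operatorname{Re}a\ge\mu$, and $|a|\le\mu(1+2C_0\kappa^{2/3}+\kappa/4)\le L/2$ if $\kappa_0$ is large. The first equation of (7) holds, so

$$\frac2\tau\le|1-s|^2-1=\frac{2\ell^2\operatorname{Re}\xi/w+\ell^4/w^2}{|\xi|^2}\lesssim\frac{\ell^2(\eta+\ell)}{\eta^2\kappa^2}\lesssim\ell\kappa^{-2/3}.$$

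*The term $\chi\sigma$.* We may assume $\sigma\ge\kappa^{2/3}\ge2C_0$ and, by (8), $\eta\ge8\ell/\sigma$. Take $\xi=\eta\sigma^2/8\ge\ell\sigma$ in (9). Then $s<0$ and $|s|\le\min\{\eta/4,2\ell/\sigma\}$. It follows that

$$0<Y_1(s)+\eta\le\eta,\qquad0<-Y_w(s)-\eta\le2\xi.$$

The product of these two numbers is at most $2\eta\xi=\gamma^2\delta^2/4$. So the second equation of (7) holds for some $\nu\le\delta/2$, and $1/\tau\le|s|\le2\ell/\sigma$. ∎

**Remark 1.** Even for $\delta=L$, Theorem 1 improves $\chi^2\kappa$ to $\chi\kappa$ under Assumption 3. By Theorem 2, DOGT attains the centralized order $\kappa$ exactly when $\chi\lesssim\min\{L/\delta,\kappa^{1/3}\}$. The term $\chi\kappa^{2/3}$ is present even when all local Hessians coincide.

### B. Optimal Convergence Rate

For DOLM, define

$$u_k=\mathbf u_k-\mathbf 1z^*,\qquad v_k=\gamma(\mathbf v_k-\mathbf F^*),\qquad m_k=\gamma(\mathbf m_k-\mathbf F^*),\qquad\rho_k=g_k-m_{k-1}.$$

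The analysis follows both the state and its increments. For $k\ge1$, let

$$\begin{aligned}S_k&=\|u_k\|^2+\|v_k\|_{K^\dagger}^2+8\chi\|m_k\|^2,&A_k&=\|\Delta u_k\|^2+b\|\rho_k\|^2,\\ S'_k&=\|\Delta u_k\|^2+\|\Delta v_k\|_{K^\dagger}^2+8\chi\|\Delta m_k\|^2,&A'_k&=\|\Delta^2u_k\|^2+b\|\Delta\rho_k\|^2.\end{aligned}$$

We combine them as

$$\mathcal D_k=A_k+\frac{A'_k}{\omega^2},\qquad\mathcal E_k=S_k+\frac{S'_k}{\omega^2}+\mathcal D_k,\qquad\mathcal R_k=\mathcal D_k+\eta\|u_k\|^2+\frac\eta{\omega^2}\|\Delta u_k\|^2.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $E_0=\|\mathbf u_{-1}-\mathbf 1z^*\|^2+\|\mathbf F^*\|^2/L^2$. Then DOLM with the parameters (4) satisfies, for all $k\ge1$,*

$$\|\mathbf z_k-\mathbf 1z^*\|^2\le C\chi^CE_0\exp\Big(-\frac{ck}{\kappa+\sqrt\chi(\sigma+\sqrt\kappa)}\Big).$$

*Proof.* Take $U_k$ from Lemma 4 and $\Theta_k$ from Lemma 5, and put $\Phi_k=U_k+c_1\eta\omega^{-2}\Theta_k$. For a small absolute $c_1>0$, these lemmas give $\Phi_k\asymp\mathcal E_k$ and

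$$\Phi_{k+1}+c\big(\mathcal R_{k+1}+\eta\omega^{-2}\|u_{k+1}\|_K^2\big)\le\Phi_k.$$

By Lemma 6, it follows that $(1+c\eta)\Phi_{k+1}\le\Phi_k$. Here $1/\eta=96b\kappa\asymp\kappa+\sqrt\chi(\sigma+\sqrt\kappa)$.

By (14) in the appendix, $\|e_k\|^2\lesssim b\,\mathcal E_k$. Finally, $b\le\sqrt\chi$, $1/\omega\le8\chi$ and $\gamma L\le1$, so two steps of (3) give $\mathcal E_1\le C\chi^CE_0$. ∎

Additional gossip steps can be used through Chebyshev acceleration [19].

**Corollary 1.** *For every $T\ge1$, some stationary method with $T$ gossip steps achieves $\tau\lesssim\kappa+\sqrt\chi(\sigma+\sqrt\kappa)/T$. For a suitable $T$, it uses $\mathcal O(\kappa)$ gradients and $\mathcal O(\kappa+\sqrt\chi(\sigma+\sqrt\kappa))$ communications per factor $\log(1/\epsilon)$.*

*Proof.* We may assume $w_*=1-1/\chi>0$. Let $\mathcal C_T$ be the Chebyshev polynomial of degree $T$, and put

$$\pi_T(w)=\frac{1+\mathcal C_T(2w/w_*-1)}{1+\mathcal C_T(2/w_*-1)}.$$

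Since $\mathcal C_T(1+x)\ge1+T^2x$ for $x\ge0$, the matrix $\pi_T(W)$ satisfies Assumption 3 with $1+\chi/T^2$ in place of $\chi$. Apply Theorem 3 to this matrix, and use $\sigma+\sqrt\kappa\le2\kappa$. For the last claim, take $T=\lceil\sqrt\chi(\sigma+\sqrt\kappa)/\kappa\rceil$. ∎

We now show that this rate is optimal for every $T$.

**Theorem 4.** *Let $\kappa\ge100$, $\delta\in[0,L]$, $\chi\ge1$ and $T\ge1$. Every time constant achieved by a stationary method with $T$ gossip steps satisfies*

$$\tau\gtrsim\kappa+\frac{\sqrt\chi}T\big(\sigma+\sqrt\kappa\big).$$

*Proof.* Lemma 7(c) gives $\tau\gtrsim\kappa$, so we may assume $\chi\ge2$. Put $R=e^{1/\tau}$, $w_*=1-1/\chi$ and $t_0=e^{-5T/\sqrt\chi}$. By Harnack's inequality, the values at $1$ and $t_0$ of a positive harmonic function on $|t|<R$ differ by a factor of at most

$$M=\frac{(R+1)(R-t_0)}{(R-1)(R+t_0)}\le2+\frac{10T\tau}{\sqrt\chi}.\tag{10}$$

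We use the functions $G_w$ and $\tilde G_w$ of Lemma 7. Consider the series whose $j$-th coefficient is a real polynomial in $w$ of degree at most $jT$. They are closed under sums and products, and under reciprocals when the constant term is $1$. Hence Lemma 8 applies to both families.

Since $G_1(1)=\kappa/2$ and $G_{w_*}(1)=1$, we get

$$\frac\kappa2\le MG_1(t_0)\le3MG_{w_*}(t_0)\le3M^2.$$

If $\delta>0$, take $\nu=\delta/2$. Substituting $w=1$ in the definition of $\tilde G_w$ gives the formal identity

$$(\tilde G_1-1)(1+\nu^2P_1^2)=(L/2-\mu)P_1.$$

Both $\tilde G_1$ and $P_1$ converge absolutely at $t_0$, and $P_1(t_0)$ is real. Therefore $\tilde G_1(t_0)\le1+L/(4\nu)\le3L/(2\delta)$. It follows that

$$\frac\kappa2=\tilde G_{w_*}(1)\le M\tilde G_{w_*}(t_0)\le3M\tilde G_1(t_0)\le\frac{9ML}{2\delta}.$$

Thus $M\ge\max\{\sqrt{\kappa/6},\sigma/9\}\ge4$, and (10) gives $10T\tau/\sqrt\chi\ge M/2$. ∎

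**Remark 2.** Up to logarithmic factors, the communication cost of the nested method in [7] has no term $\sqrt{\chi\kappa}$. Theorem 4 shows that this term is the price of the form (5), and that additional memory cannot remove it. The theorem does not cover time-varying coefficients, several gradient evaluations per iteration, different coefficients for the two players, or tuning to $W$ beyond $\chi$.

## IV. An Illustrative Example

The experiment in [1] uses a ring and the objectives

$$f_i(x,y)=x^\top y+\frac\mu2\|x-a_i\|^2-\frac\mu2\|y-b_i\|^2.$$

The local solutions differ, but $\delta=0$. With lazy uniform weights, $\chi\asymp n^2$. The table lists the resulting theoretical guarantees.

| Method | Communications per factor $\log(1/\epsilon)$ |
|---|---|
| DOGT, as stated in [1] | $\mathcal O(n^4\kappa)$ |
| ADOGT [1]; Kovalev et al. [4] | $\mathcal O(n\kappa)$ |
| DOGT, Theorem 1 | $\mathcal O(\kappa+n^2\kappa^{2/3})$ |
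| DOLM, Theorem 3 | $\mathcal O(\kappa+n\sqrt\kappa)$ |

On rings with up to $\sqrt\kappa$ nodes, DOLM therefore attains the centralized order $\kappa$ with one exchange per gradient.

## V. Conclusion

DOGT retains the benefit of similarity down to $\sigma\asymp\kappa^{2/3}$. The best stationary methods retain it down to $\sigma\asymp\sqrt\kappa$, and a moving average of local gradients suffices to reach that limit. Our results concern deterministic, unconstrained problems with symmetric weights. We leave the corresponding limits for directed networks and stochastic gradients open.

## Appendix: Supporting Lemmas

The first lemma is the only place where the upper bounds use Assumption 2.

**Lemma 1.** *Under Assumptions 1 and 2, for $k\ge0$,*

$$\langle g_k,e_k\rangle\ge\eta\|e_k\|^2,\qquad\|\Pi g_k\|\le\gamma L\|\Pi e_k\|+\gamma\delta\|e_k\|.$$

*Proof.* The operator of a $\mu$-SC-SC function is $\mu$-strongly monotone, which gives the first bound. For the second, use $\|\mathbf F_k-\mathbf F(\mathbf J\mathbf z_k)\|\le L\|\Pi e_k\|$ and $\|\Pi(\mathbf F(\mathbf J\mathbf z_k)-\mathbf F^*)\|\le\delta\|\mathbf Je_k\|$. ∎

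The next two lemmas concern DOGT under the hypotheses of Theorem 1. Since $\mathbf J\mathbf r_k=\mathbf J\mathbf F_k$, we have $Nq_k=g_k-\gamma\mathbf r_k$. Hence (2) becomes

$$q_{k+1}=Wq_k+\Pi g_{k+1},\qquad e_{k+1}=W\tilde e_{k+1},\qquad\tilde e_{k+1}:=e_k-g_k+Nq_k-\Delta g_k.\tag{11}$$

**Lemma 2 (Energy of DOGT).** *For $k\ge0$,*

$$V_{k+1}+2\eta\|e_{k+1}\|^2+\tfrac14D_{k+1}\le V_k,\qquad\tfrac34\|e_k\|^2\le V_k\le7\|e_k\|^2+D_k+2\|q_k\|^2.$$

*Proof.* By (11), $\lambda_{k+1}=Wq_k+\Pi(g_k+e_{k+1})$. Subtracting $\lambda_k$ gives $\Delta\lambda_{k+1}=\Pi(e_{k+1}-\tilde e_{k+1})=-N\tilde e_{k+1}$. Since $W\succeq0$,

$$2\langle N\lambda_{k+1},e_{k+1}\rangle=-2\langle\lambda_{k+1},W\Delta\lambda_{k+1}\rangle\le\|\lambda_k\|_W^2-\|\lambda_{k+1}\|_W^2.$$

Next, multiply the formula for $\lambda_{k+1}$ by $N$ and eliminate $WNq_k$ using (11). This gives

$$g_{k+1}=N\lambda_{k+1}-\big[\Delta e_{k+1}+N(e_{k+1}+e_k)\big]+\big[\Delta g_{k+1}-W\Delta g_k\big].$$

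Take the inner product with $2e_{k+1}$. The first bracket yields $\|e_{k+1}\|_{\mathbf I+N}^2-\|e_k\|_{\mathbf I+N}^2+D_{k+1}$. The second yields

$$2\langle\Delta g_{k+1},e_{k+1}\rangle-2\langle\Delta g_k,e_k\rangle-2\langle\Delta g_k,We_{k+1}-e_k\rangle.$$

We have $We_{k+1}-e_k=(\mathbf I-N/2)\Delta e_{k+1}-N(e_{k+1}+e_k)/2$, and $(1-\ell/2)^2+\ell/4\le1$ for $\ell\in[0,1]$. Cauchy–Schwarz in each eigenspace of $N$ therefore gives $\|We_{k+1}-e_k\|^2\le D_{k+1}$. Since $\|\Delta g_k\|^2\le D_k/16$, the last term above is at most $(D_k+D_{k+1})/4$. Lemma 1 now gives the first claim.

The bounds on $V_k$ follow from $2|\langle\Delta g_k,e_k\rangle|\le(D_k+\|e_k\|^2)/4$ and $\|\lambda_k\|^2\le2\|q_k\|^2+4\|e_k\|^2+D_k/4$. ∎

**Lemma 3 (Tracking error of DOGT).** *For $k\ge0$,*

$$(1+1/\chi)\|q_{k+1}\|^2\le\|q_k\|^2+2\gamma^2L^2\chi^2D_{k+1}+4\chi\gamma^2\delta^2\|e_{k+1}\|^2.$$

*Proof.* By (11) and convexity, $\|q_{k+1}\|^2\le(1-1/\chi)\|q_k\|^2+\chi\|\Pi g_{k+1}\|^2$. Multiply by $1+1/\chi\le2$. Then apply Lemma 1 and $\|\Pi e_{k+1}\|^2\le\chi\|e_{k+1}\|_N^2\le\chi D_{k+1}/2$. ∎

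The next three lemmas concern DOLM under the hypotheses of Theorem 3, for $k\ge1$. We have $\Pi/(2\chi)\preceq K\preceq\mathbf I/2$, and (4) implies

$$1\le b\le\sqrt\chi,\quad\gamma Lb=\tfrac1{96},\quad\chi\omega^2\le\tfrac1{64},\quad\eta b\le1,\quad\eta\chi\le b,\quad\chi\gamma^2\delta^2\le1.\tag{12}$$

Let $\hat e_k=u_k-b\rho_k$. By (3), we have $\mathbf Jv_k=0$ and

$$\begin{gathered}\Delta u_k=v_{k-1}-Ku_{k-1}-g_k,\qquad\Delta v_k=-Ku_k,\qquad\Delta m_k=\omega\rho_k,\\ e_k=\hat e_k+(1+b)\Delta g_k.\end{gathered}\tag{13}$$

In particular, $S'_k=\|\Delta u_k\|^2+\|u_k\|_K^2+8\chi\omega^2\|\rho_k\|^2$. Also, $\Delta g_k=(1-\omega)\Delta\rho_k+\omega\rho_k$, so

$$b\|\Delta g_k\|^2\le2\omega^2\mathcal D_k,\qquad\|e_k-u_k\|^2\le4b\,\mathcal D_k,\qquad\|\Delta\hat e_k-\Delta u_k\|^2\le b\,\omega^2\mathcal D_k.\tag{14}$$

**Lemma 4 (Energy of DOLM).** *There are numbers $U_k\asymp\mathcal E_k$ such that $U_{k+1}+c\,\mathcal R_{k+1}\le U_k$.*

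*Proof.* Expanding squares in (13), and using $b/\omega=8\chi$, gives

$$\begin{aligned}-2\langle g_{k+1},u_{k+1}\rangle&=\|u_{k+1}\|^2-\|u_k\|^2+\|v_{k+1}\|_{K^\dagger}^2-\|v_k\|_{K^\dagger}^2+\|\Delta u_{k+1}\|_{\mathbf I-K}^2+\|u_k\|_K^2,\\ 2b\langle g_{k+1},\rho_{k+1}\rangle&=8\chi\big(\|m_{k+1}\|^2-\|m_k\|^2\big)+(2-\omega)b\|\rho_{k+1}\|^2.\end{aligned}$$

These identities use only linear recursions, which the increments also satisfy. Hence

$$S_{k+1}+\tfrac12A_{k+1}\le S_k-2\langle g_{k+1},\hat e_{k+1}\rangle,\tag{15}$$

$$S'_{k+1}+\tfrac12A'_{k+1}\le S'_k-2\langle\Delta g_{k+1},\Delta\hat e_{k+1}\rangle.\tag{16}$$

For (15), Lemma 1 and the last identity of (13) give

$$-2\langle g_{k+1},\hat e_{k+1}\rangle\le-2\eta\|e_{k+1}\|^2+(1+b)\big(\|g_{k+1}\|^2-\|g_k\|^2+\|\Delta g_{k+1}\|^2\big).$$

By (12) and (14), $(1+b)\|\Delta g_{k+1}\|^2\le\mathcal D_{k+1}/16$.

For (16), let $\phi_k=\gamma(\mathbf F_k-\mathbf F(\mathbf 1z^*+\hat e_k))$. Then $\|\phi_k\|\le\gamma L(1+b)\|\Delta g_k\|$, so

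$$\sqrt b\,\|\phi_k\|\le\tfrac1{32}\,\omega\sqrt{\mathcal D_k}.\tag{17}$$

Strong monotonicity between $\mathbf 1z^*+\hat e_k$ and $\mathbf 1z^*+\hat e_{k+1}$ gives $\langle\Delta g_{k+1}-\Delta\phi_{k+1},\Delta\hat e_{k+1}\rangle\ge\eta\|\Delta\hat e_{k+1}\|^2$. Therefore

$$\begin{aligned}-2\langle\Delta g_{k+1},\Delta\hat e_{k+1}\rangle\le{}&-2\eta\|\Delta\hat e_{k+1}\|^2-2\langle\phi_{k+1},\Delta u_{k+1}\rangle+2\langle\phi_k,\Delta u_k\rangle\\&+2\langle\phi_k,\Delta^2u_{k+1}\rangle+2b\langle\Delta\phi_{k+1},\Delta\rho_{k+1}\rangle.\end{aligned}$$

By (17) and $A'_{k+1}\le\omega^2\mathcal D_{k+1}$, the second line is at most $\omega^2(\mathcal D_k+2\mathcal D_{k+1})/16$. Now define

$$U_k=S_k+\omega^{-2}S'_k+\tfrac18\mathcal D_k-(1+b)\|g_k\|^2+2\omega^{-2}\langle\phi_k,\Delta u_k\rangle.$$

Adding $\omega^{-2}$ times (16) to (15), we obtain

$$U_{k+1}+\tfrac3{16}\mathcal D_{k+1}+2\eta\big(\|e_{k+1}\|^2+\omega^{-2}\|\Delta\hat e_{k+1}\|^2\big)\le U_k.$$

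By (14) and $\eta b\le1$, the decrease is at least $c\,\mathcal R_{k+1}$.

It remains to compare $U_k$ with $\mathcal E_k$. By (12) and (14),

$$(1+b)\|g_k\|^2\le2b\gamma^2L^2\big(2\|u_k\|^2+8b\,\mathcal D_k\big)\le\mathcal E_k/576.$$

By (17), $2\omega^{-2}|\langle\phi_k,\Delta u_k\rangle|\le\mathcal E_k/32$. Thus $\mathcal E_k/16\le U_k\le2\mathcal E_k$. ∎

**Lemma 5 (Consensus error of DOLM).** *Let $\Theta_k=\langle\Pi u_k,\Delta u_k\rangle$. Then $\eta|\Theta_k|\le S'_k$ and*

$$\eta\omega^{-2}\Big(\Theta_{k+1}-\Theta_k+\tfrac14\|u_{k+1}\|_K^2\Big)\le C\,\mathcal R_{k+1}.$$

*Proof.* The first claim follows from $\|\Pi u_k\|^2\le2\chi\|u_k\|_K^2$ and $\eta\sqrt\chi\le1$. By (13), $\Delta^2u_{k+1}=-Ku_k-K\Delta u_k-\Delta g_{k+1}$. Young's inequality then gives

$$\begin{aligned}\Theta_{k+1}-\Theta_k&=\|\Pi\Delta u_{k+1}\|^2+\langle\Pi u_k,\Delta^2u_{k+1}\rangle\\&\le-\tfrac12\|u_k\|_K^2+\|\Delta u_{k+1}\|^2+\|\Delta u_k\|^2+2\chi\|\Delta g_{k+1}\|^2.\end{aligned}$$

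Substitute $\|u_k\|_K^2\ge\frac12\|u_{k+1}\|_K^2-\|\Delta u_{k+1}\|^2$ and $\Delta u_k=\Delta u_{k+1}-\Delta^2u_{k+1}$. Multiplying by $\eta\omega^{-2}$ and using $\eta\chi\le b$ and (14) gives the result. ∎

**Lemma 6 (Tracking error of DOLM).** *We have $\eta\,\mathcal E_k\lesssim\mathcal R_k+\eta\omega^{-2}\|u_k\|_K^2$.*

*Proof.* Since $\eta\chi\|\rho_k\|^2\le\mathcal D_k$, only $\eta\chi(\|v_k\|^2+\|m_k\|^2)$ needs to be bounded. By (13),

$$m_k=g_k-(1-\omega)\rho_k,\qquad v_k=g_k+(\mathbf I-K)\Delta u_k.$$

The second identity also gives $\mathbf Jg_k=-\mathbf J\Delta u_k$. Lemma 1 therefore yields

$$\|v_k\|+\|m_k\|\lesssim\|\rho_k\|+\|\Delta u_k\|+\gamma L\|\Pi u_k\|+\gamma\delta\|u_k\|+\gamma L\|e_k-u_k\|.$$

Square each of the five terms and multiply by $\eta\chi$. By (12), (14) and $\omega=b/(8\chi)$, the results are at most constant multiples of

$$\mathcal D_k,\qquad\eta\omega^{-2}\|\Delta u_k\|^2,\qquad\eta\omega^{-2}\|u_k\|_K^2,\qquad\eta\|u_k\|^2,\qquad\mathcal D_k,$$

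respectively. ∎

The last two lemmas support the lower bounds. For a transfer function $H_w$ and $\nu\in[0,\delta/2]$, define the formal series

$$P_w=\frac{H_w}{1+\mu H_w},\quad\tilde H_w=\frac{H_1}{1+\nu^2P_wH_1},\quad G_w=\frac{1+\frac L2H_w}{1+\mu H_w},\quad\tilde G_w=\frac{1+\frac L2\tilde H_w}{1+\mu\tilde H_w}.$$

For $\nu=0$, we have $\tilde H_w=H_1$ and $\tilde G_w=G_1$, so the next lemma covers these series too.

**Lemma 7 (Test problems).** *Let $\kappa>2$. Suppose a stationary method, or DOGT with its original initialization, achieves $\tau$. Let $R=e^{1/\tau}$ and $w\in[0,1-1/\chi]$.*

*(a) If $\operatorname{Re}a\ge\mu$ and $|a|\le L/2$, then $H_w/(1+aH_w)$ and $\tilde H_w/(1+a\tilde H_w)$ converge on $|t|<R$. At $t=1$, they equal $0$ and $1/a$, respectively.*

*(b) The series $G_w$ and $\tilde G_w$ converge and have positive real part on $|t|<R$. Moreover, $G_w(1)=1$ and $\tilde G_w(1)=\kappa/2$.*

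*(c) We have $\kappa/2\le1+2\tau$.*

*Proof.* (a) Identify $(x,y)$ with $z=x+\mathrm iy$. For a complex symmetric matrix $B$, the function $\operatorname{Re}(\frac12z^\top Bz+h^\top z)$ has the operator $Bz+h$. It is $\mu$-SC-SC if $\operatorname{Re}B\succeq\mu\mathbf I$. Take two nodes and the weight matrix with eigenvalues $1$ and $w$.

First let $F_{1,2}(z)=az\mp1$ on $\mathbb C$, so that $z^*=0$. The iterates at the two nodes are $\pm\zeta_k$. By (5), the series $Z=\sum_k\zeta_kt^k$ satisfies $Z=-H_w(aZ-1/(1-t))$. Hence $(1-t)Z=H_w/(1+aH_w)$.

Next, on $\mathbb C^2$, let

$$F_{1,2}(z)=\begin{pmatrix}a&\pm\mathrm i\nu\\\pm\mathrm i\nu&\mu\end{pmatrix}z-\begin{pmatrix}1\\0\end{pmatrix},$$

so that $z^*=(1/a,0)$. The iterates are $(\zeta_k,\pm\zeta'_k)$, and their generating functions satisfy

$$Z'=-H_w(\mathrm i\nu Z+\mu Z'),\qquad Z=-H_1\big(aZ+\mathrm i\nu Z'-1/(1-t)\big).$$

Eliminating $Z'$ gives $(1-t)Z=\tilde H_w/(1+a\tilde H_w)$.

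Both problems satisfy Assumptions 1–3. So in both cases $(1-t)Z=\sum_{k\ge1}\Delta\zeta_kt^k$ converges on $|t|<R$ and equals $\lim_k\zeta_k$ at $t=1$.

Now consider DOGT with its original initialization and $\mathbf z_0=0$. On an affine problem $\mathbf F(\mathbf z)=\mathbf B\mathbf z+\mathbf F_0$, its generating function $\mathbf Z$ satisfies

$$(\mathbf I-tW)^2\mathbf Z=-\gamma tW\big(\mathbf F_0+(1-t)(\mathbf I+W-tW)\mathbf B\mathbf Z\big).$$

The stationary version (6) satisfies the same equation with $(\mathbf I+W-tW)\mathbf F_0$ in place of $\mathbf F_0$. In both test problems, $W\mathbf F_0=w'\mathbf F_0$ for some $w'\in\{w,1\}$. The stationary iterates are therefore $(1+w')\mathbf z_k-w'\mathbf z_{k-1}$. They inherit the limit and the rate bound, so the argument above applies.

(b) Let $X$ be $H_w$ or $\tilde H_w$, and let $G=1+(L/2-\mu)X/(1+\mu X)$ be the corresponding series. Convergence and the values at $t=1$ follow from (a) with $a=\mu$.

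By (a), both $(1+aX)/(1+\mu X)$ and its reciprocal are analytic on $|t|<R$, so this function has no zero. Equivalently, $G$ omits the value $(a-L/2)/(a-\mu)$. As $a\ne\mu$ ranges over the closed disc with diameter $[\mu,L/2]$, these values fill the closed left half-plane.

(c) Since $G_1(0)=1$, Harnack's inequality gives $\kappa/2=G_1(1)\le(R+1)/(R-1)\le1+2\tau$. ∎

The final lemma expresses that gossip cannot quickly distinguish the eigenvalues $1$ and $1-1/\chi$. It combines the substitution behind the classical Bernstein–Walsh inequality with Harnack's inequality.

**Lemma 8 (Locality).** *Let $\chi\ge2$, $w_*=1-1/\chi$ and $t_0=e^{-5T/\sqrt\chi}$. Let $\Gamma_w(t)=1+\sum_{j\ge1}a_j(w)t^j$, where each $a_j$ is a real polynomial of degree at most $jT$. Suppose that, for every $w\in[0,w_*]$, this series converges and has positive real part on $|t|<1$. Then $\Gamma_1(t_0)$ converges absolutely and*

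$$\tfrac13\Gamma_{w_*}(t_0)\le\Gamma_1(t_0)\le3\Gamma_{w_*}(t_0).$$

*Proof.* Carathéodory's coefficient inequality gives $|a_j|\le2$ on $[0,w_*]$. The map $w(\xi)=w_*(1+\xi)^2/(4\xi)$ sends the unit circle to this interval. Hence $\xi^{jT}a_j(w(\xi))$, which is a polynomial in $\xi$, is bounded by $2$ on $|\xi|\le1$.

For fixed $|t|<1$, the series $\Gamma_{w(\xi)}(t\xi^T)$ thus converges uniformly on $|\xi|\le1$. Its real part is positive on the circle, and therefore inside.

Now let $w\in\mathbb C$ satisfy $|w-w_*|\le2/\chi$, and write $w=w(\xi)$ with $0<|\xi|\le1$. Then

$$\sinh^2\Big(\tfrac12\ln|\xi|\Big)\le\frac{|1-\xi|^2}{4|\xi|}=\Big|\frac w{w_*}-1\Big|\le\frac4\chi.$$

So $|\xi|\ge e^{-4/\sqrt\chi}$, and $t=t_0\xi^{-T}$ satisfies $|t|\le e^{-T/\sqrt\chi}$. It follows that $\Gamma_w(t_0)$ converges absolutely and uniformly on the disc $|w-w_*|\le2/\chi$, with positive real part. The point $w=1$ lies at half the radius, so Harnack's inequality in $w$ gives the claim. ∎
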